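# Sampling Limits of Compressive Robust Principal Component Analysis: Lower Bounds and Matching Operators for Each Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive robust principal component analysis (CRPCA) seeks a low-rank matrix $L$ and a sparse matrix $S$ from linear measurements of their sum. Algorithms such as improved turbo message passing are judged against the degrees-of-freedom ratio $\rho+2\gamma-\gamma^2$, where $\gamma$ is the rank fraction and $\rho$ the sparsity level. We determine the smallest sampling ratio at which any non-adaptive linear operator and any decoder can drive the mean-square error to zero. We treat square matrices with Gaussian low-rank factors, Bernoulli–Gaussian outliers and $\rho<(1-\gamma)^2$. The limit is $(\sqrt\rho+\gamma)^2$ for $S$, $(2\gamma-\gamma^2)/(1-\rho)$ for $L$, and $\rho+2\gamma-\gamma^2$ for the pair. The lower bounds rule out approximate recovery even from noiseless measurements. The matching constructions recover exactly from noiseless measurements, by exhaustive search. With rotationally invariant operators, neither component can be recovered below the degrees of freedom, so these operators can be suboptimal by an unbounded factor. At finite size, $k$ well-spread outliers can be separated from a generic rank-$r$ matrix with $(\sqrt k+r+O(1))^2$ measurements and no fewer, however large the matrices are.

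## I. Introduction

Many data matrices consist of a low-rank background and a sparse set of outliers. In CRPCA, such a matrix is seen only through $m$ linear measurements

$$y=A\operatorname{vec}(L+S)+\sigma z, \tag{1}$$

where $L\in\mathbb R^{N\times N}$ has rank $r$, $S$ has $k$ nonzero entries, and $z$ is white Gaussian noise. Often only one component is wanted. Anomaly detection and foreground extraction need $S$, whereas subspace estimation needs $L$.

Convex programs [2], greedy methods [3] and restricted isometry arguments [4] address the recovery of both components. He, Ma and Yuan [1] developed the improved turbo message passing (ITMP) algorithm for the regime $r/N\to\gamma$, $k/N^2\to\rho$, $m/N^2\to\alpha$, with a rotationally invariant linear (ROIL) operator. They gave necessary and sufficient conditions, which do not coincide, for its state evolution to converge to zero. They compared its phase transition with the degrees-of-freedom bound

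$$\alpha\ge\rho+\delta,\qquad \delta:=2\gamma-\gamma^2. \tag{2}$$

This comparison leaves two questions open. First, (2) is a parameter count, while success in [1] means a small mean-square error (MSE). A parameter count does not exclude a small MSE, since one smooth function of a Gaussian vector can determine the vector to any fixed accuracy. Second, under the monotonicity assumption of [1], the state evolution error of one component tends to zero only if the other does. This coupling could come from the algorithm, from the operator, or from the problem.

In this paper, we answer both questions for the signal model used in the experiments of [1]. Our main contributions are as follows.

- **Contribution 1** *(Necessary conditions for every operator)*: No non-adaptive operator and no decoder gives vanishing MSE for $S$ when $\alpha<(\sqrt\rho+\gamma)^2$, for $L$ when $\alpha<\delta/(1-\rho)$, or for the pair when $\alpha<\rho+\delta$. For ROIL operators, each component separately requires (2).
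- **Contribution 2** *(Matching constructions)*: Without noise and with exhaustive decoding, the three bounds are attained by a two-sided sketch, by entry sampling, and by a partial Haar operator, respectively. The coupling is therefore forced by the ROIL class and can be removed by leaving it.
- **Contribution 3** *(A finite-size law)*: For generic signals and well-spread supports, the least number $m^\star$ of noiseless measurements that determines $S$ satisfies $0\le\sqrt{m^\star}-\sqrt k-r<2$. A ROIL operator needs at least $k+r(2N-r)$.

### A. Prior Work Related to Contribution 1

Wu and Verdú [5] proved dimension-based converses for exact recovery, for Lipschitz decoding and for bounded noise sensitivity. Riegler, Stotz and Bölcskei [6] treated exact recovery of low-rank matrices. The error bounds for matrix sensing in [7], [8] rely on measurement noise, and the exact asymptotics in [9] concern random sensing ensembles. For uncompressed robust PCA, [10] shows that a conjectured state evolution fails when $\rho+\delta>1$. Our Theorem 1 with $\alpha=1$ shows that every estimator fails there, for the priors considered here.

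We know of no earlier converse that reaches (2) for approximate recovery with arbitrary noiseless operators. Our proof bounds the volume of a polynomial image through a section of bounded degree, an idea due to Yomdin [11]. It also reduces an arbitrary operator to a Young diagram by skew Howe duality [12]. A qualitative reduction of this kind for sets of entries is the balanced shifting used in [13].

### B. Prior Work Related to Contribution 2

Recovery of $L$ from sampled and corrupted entries is known up to constant and logarithmic factors [14]. Two-sided sketches of sparse matrices were studied in [15]. The separation of a low-rank matrix from a compressed sparse one was studied in [16]. These works do not identify the optimal sampling ratio.

Our uniqueness proof follows the tangent-space method of [17], [18]. The independence condition it needs is the dual of generic completability, and degree conditions of a similar kind are studied in rigidity theory [19]. To verify it for random supports, we adapt the argument of Kudekar et al. [20], which combines an area identity with a sharp-threshold inequality [21].

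### C. Prior Work Related to Contribution 3

The closest earlier work is that of Li and Haupt [22], who locate outlying *columns* from sketches without recovering the low-rank part. For entrywise outliers, the guarantees in [2], [4] recover both components and use at least order $k+rN$ measurements. To our knowledge, the law $(\sqrt k+r)^2$ is new.

### D. Organization and Notation

Section II gives the model. Sections III and IV establish the necessary and the sufficient conditions, and Section V compares the limits. The lemmas are proved in the appendices.

We write $n=N^2$ and identify matrices with vectors. Further, $h$ is differential entropy, $P_W$ is the orthogonal projection onto $W$, and $(x)_+=\max(x,0)$. The letter $C$ denotes constants that depend only on $(\gamma,\rho)$.

## II. System Model

**Assumption 1.** The numbers $\gamma,\rho\in(0,1)$ are fixed, and $r=\lfloor\gamma N\rfloor\ge1$.

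1. $L=UV^T/\sqrt r$, where $U,V\in\mathbb R^{N\times r}$ have i.i.d. $\mathcal N(0,1)$ entries.
2. The support $\Omega$ of $S$ contains each cell independently with probability $\rho$. The nonzero entries are i.i.d. $\mathcal N(0,1/\rho)$.
3. The matrix $A\in\mathbb R^{m\times n}$, $m\le n$, may be random and is known to the decoder. The variables $U,V,S,A,z$ are independent.

The tangent space at $L$ is $T=\{U'V^T+UV'^T\}$, of dimension $r(2N-r)=(\delta+o(1))n$. The matrices supported on $\Omega$ form the space $\mathbb R^\Omega$.

**Definition 1 (ROIL [1]).** An operator is ROIL if the law of $A$ is invariant under left and right multiplication by orthogonal matrices. It is partial Haar if $A$ consists of $m$ rows of a Haar orthogonal matrix.

**Definition 2 (Sampling limit).** For a target $Z\in\{S,\ L,\ (L,S)\}$, let $\mathrm{MSE}_Z=\frac1n\mathbb E\|\hat Z-Z\|_F^2$. The limit $\alpha^\star_Z$ is the infimum of those $\alpha\in(0,1]$ for which some operators with $m/n\to\alpha$ and some decoders give $\mathrm{MSE}_Z\to0$ at $\sigma=0$.

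## III. Necessary Conditions for Recovery

### A. Preliminaries

The first lemma replaces $L$ by a Gaussian vector on a known tangent space. Its error does not depend on the conditioning of the operator or on the noise level. This uniformity lets us treat noiseless measurements.

**Lemma 1 (Linearization of entropy).** *Under Assumption 1, let $\mathcal B:\mathbb R^n\to\mathbb R^d$ be linear with $d\le3n$. Let $w\sim\mathcal N(0,\Sigma)$ be independent of $L$, with $\Sigma\succ0$. Then*

$$\Big|\,h(\mathcal BL+w)-\tfrac12\mathbb E\log\det(\mathcal BP_T\mathcal B^T+\Sigma)\,\Big|\le Cn.$$

*Proof:* See Appendix A-B.

For $A$ with orthonormal rows, a random subspace $W$ and $0<\epsilon\le1$, define

$$R_\epsilon(W)=-\tfrac12\mathbb E\log\det(AP_WA^T+\epsilon^2I).$$

Roughly, $R_\epsilon(W)/\log(1/\epsilon)$ counts the measurements that are free of interference from $W$.

**Lemma 2 (Interference-free measurements).** *Under Assumption 1, if $A$ has $m$ orthonormal rows, then*

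1. $R_\epsilon(T)\le(\sqrt m-r)_+^2\log(1/\epsilon)+Cn$;
2. $R_\epsilon(\mathbb R^\Omega)\le(1-\rho)m\log(1/\epsilon)$;
3. $R_\epsilon(W)\le\mathbb E(m-\dim W)_+\log(1/\epsilon)+Cn$, *if $A$ is partial Haar and independent of $W$.*

*Proof:* See Appendix A-C.

### B. Lower Bound for Every Operator

**Theorem 1 (Necessary conditions).** *Suppose that Assumption 1 holds and $m/n\to\alpha\in(0,1]$. Define*

$$\Delta_S=\rho-(\sqrt\alpha-\gamma)_+^2,\qquad \Delta_L=\delta-(1-\rho)\alpha,\qquad \Delta_{(L,S)}=\rho+\delta-\alpha.$$

*If $\Delta_Z>0$, then for all operators, all decoders and all $\sigma\ge0$,*

$$\liminf_{N\to\infty}\mathrm{MSE}_Z\ge\exp(-C/\Delta_Z).$$

*For ROIL operators, the same holds with $\Delta_S=\min(\rho,\rho+\delta-\alpha)$ and $\Delta_L=\min(\delta,\rho+\delta-\alpha)$.*

*Proof:* **Step 1: Reduction.** Fix $N$ and take any $\epsilon\in(0,1]$ with $\mathrm{MSE}_Z<\epsilon^2$. If there is none, the bound is trivial.

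A decoder can simulate $y$ from the noiseless projection of $L+S$ onto an $m$-dimensional space containing the rows of $A$. We may therefore assume that $\sigma=0$ and that $A$ has orthonormal rows. In the ROIL case we may assume that $A$ is partial Haar.

Now approximate the decoder in $L^2$ by a bounded continuous function. We can then restore noise of a sufficiently small variance $\sigma^2>0$ and keep $\mathrm{MSE}_Z<\epsilon^2$. No constant below depends on $\sigma$.

**Step 2: Linearization.** All entropies are conditional on $(A,\Omega)$. Let $n_Z\in\{n,2n\}$ be the number of entries of $Z$. Put $Z_\epsilon=Z+\epsilon\xi$, with $\xi$ an independent standard Gaussian vector. The maximum-entropy property of the Gaussian gives

$$h(Z_\epsilon\mid y)\le h(Z_\epsilon-\hat Z)\le n_Z\log\epsilon+Cn. \tag{3}$$

Consider a second model, marked by $\circ$, in which $T$ is also known and $L^\circ,S^\circ$ are independent standard Gaussian vectors on $T$ and $\mathbb R^\Omega$. Given $(A,\Omega)$, both $y$ and $(y,Z_\epsilon)$ have the form required by Lemma 1. Changing the variance of the outliers from $1/\rho$ to $1$ changes each log-determinant by at most $Cn$. Hence (3) also holds for $h(Z^\circ_\epsilon\mid y^\circ)$, with a larger $C$.

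Let $e$ be the dimension of the subspace carrying $Z^\circ$. Write the covariance of $y^\circ$ as $G+G'$, where $G$ is the contribution of $Z^\circ$. Conditioning on $Z_\epsilon^\circ$ multiplies $G$ by $\epsilon^2/(1+\epsilon^2)\ge\epsilon^2/2$. Moreover, $h(Z^\circ_\epsilon)\ge(n_Z-\mathbb Ee)\log\epsilon$. The identity

$$h(Z^\circ_\epsilon\mid y^\circ)=h(Z^\circ_\epsilon)+h(y^\circ\mid Z^\circ_\epsilon)-h(y^\circ)$$

then yields

$$(\mathbb Ee)\log\frac1\epsilon\le\frac12\mathbb E\log\frac{\det(G'+G)}{\det(G'+\epsilon^2G)}+Cn. \tag{4}$$

**Step 3: The three targets.** The ratio in (4) is at most $\epsilon^{-2m}$. For the pair we use this bound, with $\mathbb Ee=\rho n+r(2N-r)$.

For a single component, let $W$ be the subspace of the other one. Then $G\preceq I$ and $G'=AP_WA^T+\sigma^2I$. The function $(1+x)/(1+\epsilon^2x)$ is nondecreasing and $(x+1)/(x+\epsilon^2)$ is nonincreasing, so

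$$\frac{\det(G'+G)}{\det(G'+\epsilon^2G)}\le\frac{\det(G'+I)}{\det(G'+\epsilon^2I)}\le\frac{2^m}{\det(AP_WA^T+\epsilon^2I)}.$$

Thus $(\mathbb Ee)\log(1/\epsilon)\le R_\epsilon(W)+Cn$. For $Z=S$, we have $\mathbb Ee=\rho n$ and $W=T$. For $Z=L$, we have $e=r(2N-r)$ and $W=\mathbb R^\Omega$.

By Lemma 2, every case gives $(\Delta_Z-o(1))\log(1/\epsilon)\le C$, where the $o(1)$ term does not depend on $\epsilon$. Letting $\epsilon^2$ decrease to $\mathrm{MSE}_Z$ completes the proof. ∎

## IV. Sufficient Conditions for Recovery

### A. Identifiability from a Two-Sided Sketch

A partial Haar operator spends one measurement on each dimension of $T$. The sketch $Y=B_1(L+S)B_2^T$, with $B_1,B_2\in\mathbb R^{p\times N}$, instead maps $L$ to a $p\times p$ matrix of rank $r$. This leaves $(p-r)^2$ of its $p^2$ measurements free of interference, which meets the first bound of Lemma 2.

**Definition 3.** A set of cells $\Omega$ is *$s$-independent* if there are vectors $b_i,c_j\in\mathbb R^s$ such that the matrices $b_ic_j^T$, $(i,j)\in\Omega$, are linearly independent. Almost every choice of vectors then has this property.

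**Lemma 3 (Bounded degrees).** *If $|\Omega|\le s^2$ and each row and column contains at most $s/4$ cells of $\Omega$, then $\Omega$ is $s$-independent.*

**Lemma 4 (Random supports).** *Let $s\le N$, $s/N\to\kappa$ and $0<\rho<\kappa^2$. A set that contains each cell independently with probability $\rho$ is $s$-independent with probability tending to one.*

**Lemma 5 (Uniqueness).** *Let $\Omega$ be $s$-independent and $p=r+s+1\le N$. Let $L=UV^T/\sqrt r$, let $S$ be supported on $\Omega$, and suppose that $(U,V,S_\Omega)$ has a density. For almost every $B_1,B_2\in\mathbb R^{p\times N}$, with probability one, $S$ is the unique solution of*

$$\text{minimize }\|S'\|_0\quad\text{subject to}\quad\operatorname{rank}(Y-B_1S'B_2^T)\le r. \tag{5}$$

*Proofs:* See Appendix B.

### B. The Sampling Limits

**Theorem 2 (Sufficient conditions).** *Suppose that Assumption 1 holds, $\sigma=0$ and $m/n\to\alpha\le1$. With probability tending to one,*

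1. *$S$ is recovered exactly from a Gaussian two-sided sketch if $\alpha>(\sqrt\rho+\gamma)^2$;*
2. *$L$ is recovered exactly from randomly sampled entries if $\alpha>\delta/(1-\rho)$;*
3. *$(L,S)$ is recovered exactly from a partial Haar operator if $\alpha>\rho+\delta$.*

*Proof:* 1) Take $p=\lfloor\sqrt m\rfloor$ and $s=p-r-1$. Then $s/N\to\sqrt\alpha-\gamma>\sqrt\rho$, so Lemmas 4 and 5 apply.

2) Fix $\alpha'\in(\delta/(1-\rho),\alpha)$ and sample each cell independently with probability $\alpha'$. At most $m$ cells are sampled, with probability tending to one.

The decoder fills the other cells with independent Gaussian numbers. The result is $L+\tilde S$, where $\tilde S$ is supported on the cells that are corrupted or unsampled. This set is i.i.d. with density $1-\alpha'(1-\rho)<(1-\gamma)^2$. Given the set, $U$, $V$ and the nonzero entries of $\tilde S$ have a joint density. Lemmas 4 and 5 with $p=N$ recover $\tilde S$, and hence $L$.

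3) Fix $\rho'\in(\rho,\alpha-\delta)$. Let $\mathcal X$ be the set of sums of a matrix of rank at most $r$ and a matrix with at most $\rho'n$ nonzero entries. For large $N$, this semialgebraic set has dimension less than $m$.

For fixed $X$, the pairs $(X',A)$ with $X'\in\mathcal X\setminus\{X\}$ and $A(X'-X)=0$ form a set of dimension at most $\dim\mathcal X+mn-m<mn$. So almost every $A$ identifies $X=L+S$ within $\mathcal X$, as in [6]. This property depends only on $\ker A$, whose law is the same for Gaussian and partial Haar operators. Since $\rho<1-\delta=(1-\gamma)^2$, Lemmas 4 and 5 with $p=N$ then separate $X$. ∎

Each component has squared norm $(1+o(1))n$ in probability, and this norm divided by $n$ is uniformly integrable. Replacing any component estimate of squared norm above $2n$ by zero therefore turns exact recovery into vanishing MSE. Theorems 1 and 2 give the following.

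**Corollary 1.** *Under Assumption 1, if $\rho<(1-\gamma)^2$, then*

$$\alpha_S^\star=(\sqrt\rho+\gamma)^2,\qquad\alpha_L^\star=\frac{2\gamma-\gamma^2}{1-\rho},\qquad\alpha^\star_{(L,S)}=\rho+2\gamma-\gamma^2.$$

*The first two are strictly smaller than the third. Within the ROIL class, all three limits equal the third. If $\rho>(1-\gamma)^2$, neither MSE can vanish, even at $\alpha=1$.*

### C. Finite Size

**Theorem 3.** *Let $\sigma=0$ and $1\le r\le N$, and fix a support $\Omega$ of size $k\ge1$. Let $L=UV^T/\sqrt r$, and suppose that $(U,V,S_\Omega)$ has a density and is independent of $A$.*

1. *If $m<(\sqrt k+r)^2$, every operator and decoder has $\mathbb P(\hat S=S)=0$. For ROIL operators with $m\le n$, this holds whenever $m<k+r(2N-r)$.*
2. *Suppose that each row and column contains at most $\sqrt k/4$ cells of $\Omega$, and that $p=\lceil\sqrt k\rceil+r+1\le N$. Then (5) recovers $S$ almost surely from a Gaussian sketch with $p^2$ measurements, without knowing $\Omega$.*

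*Proof:* Part 2 follows from Lemmas 3 and 5 with $s=\lceil\sqrt k\rceil$. For part 1, see Appendix A-D. ∎

## V. Numerical Comparison

The table evaluates Corollary 1. The first two parameter pairs are used in [1].

| $\rho$ | $\gamma$ | ROIL limit, any target | $\alpha_L^\star$ | $\alpha_S^\star$ |
|---|---|---|---|---|
| 0.05 | 0.05 | 0.1475 | 0.1026 | 0.0749 |
| 0.35 | 0.10 | 0.5400 | 0.2923 | 0.4783 |
| 0.01 | 0.10 | 0.2000 | 0.1919 | 0.0400 |
| 0.001 | 0.02 | 0.0406 | 0.0396 | 0.0027 |

The saving is unbounded. For $\rho=\gamma^2<1/4$, the sparse component needs the ratio $4\gamma^2$, whereas any ROIL operator needs $2\gamma$. At finite size, take $k=N$ well-spread outliers and $r\approx\sqrt N$. Then about $4N$ measurements are necessary and sufficient, whereas a ROIL operator needs about $2N^{3/2}$.

## VI. Conclusions

For square matrices with Gaussian factors and Bernoulli–Gaussian outliers, we determined how far the phase transition of CRPCA can be lowered by changing the algorithm and the non-adaptive operator. For the pair, and for either component under a ROIL operator, the limit is the degrees of freedom, even for approximate recovery. For a single component, other operators reach strictly smaller limits, and these limits are exact.

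Our decoders are exhaustive, and we have not proved that they are stable under noise. We also do not claim that the error floor $\exp(-C/\Delta_Z)$ has the optimal order. How closely message passing on a two-sided sketch can approach $(\sqrt\rho+\gamma)^2$ remains open.

## Appendix A: Proofs Related to the Necessary Conditions

### A. Useful Lemmas

For complex $N\times r$ matrices $U,V$, let $K_{U,V}(U',V')=U'V^T+UV'^T$. With $\mathcal B$ and $\Sigma$ as in Lemma 1, define

$$F(U,V)=\tfrac12\log\det(\mathcal BK_{U,V}K_{U,V}^*\mathcal B^T+\Sigma).$$

By the Cauchy–Binet formula, $F=\log\|\Phi\|$, where $\Phi$ lists the $d\times d$ minors of $[\mathcal BK_{U,V},\ \Sigma^{1/2}]$. Each minor is a homogeneous polynomial in $(U,V)$. Thus $F$ is subharmonic along holomorphic curves.

Let $F_\star$ be the maximum of $F$ over complex $U,V$ with orthonormal columns. For such $U,V$, the operator $KK^*$ is a sum of two commuting orthogonal projections. It therefore lies between the projection onto the range of $K$ and twice that projection.

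**Lemma 6 (Typical and maximal Jacobians).** *For all $U,V$,*

$$F(U,V)\le F_\star+\tfrac N2(\|U\|_F^2+\|V\|_F^2). \tag{6}$$

*Under Assumption 1, both $\mathbb EF(U/\sqrt r,V/\sqrt r)$ and $\frac12\mathbb E\log\det(\mathcal BP_T\mathcal B^T+\Sigma)$ lie within $Cn$ of $F_\star$.*

*Proof:* For an $r\times r$ matrix $g$ with singular values $s_i$, let $\ell(g)=\sum_i(\log s_i)_+\le\|g\|_F^2/2$. We have $K_{Ug,Vg'}(U',V')=K_{U,V}(U'g'^T,V'g^T)$. The inner map has the singular values of $g$ and $g'$, each repeated $N$ times. Bounding its exterior powers gives

$$F(Ug,Vg')\le F(U,V)+N\ell(g)+N\ell(g'). \tag{7}$$

The QR decomposition now gives (6).

Let $x=(U,V)/\sqrt r$ be as in Assumption 1, let $x'$ be an independent copy, and put $\zeta=(x+ix')/2$. For $\omega=e^{it}$,

$$x\cos t+x'\sin t=\omega^{-1}(\zeta+\omega^2\bar\zeta).$$

The left side has the law of $x$. By homogeneity of the minors, the factor $\omega^{-1}$ does not change $F$. Averaging over $t$ and using subharmonicity in $\omega$ gives $\mathbb EF(x)\ge\mathbb EF(\zeta)$.

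The entries of $\zeta$ are i.i.d. circular Gaussian with variance $1/(2r)$. Let $(U_\star,V_\star)$ attain $F_\star$, and decompose orthogonally $\zeta=(U_\star g,V_\star g')+\zeta^\perp$. The remainder $\zeta^\perp$ is independent of $(g,g')$, and its law is invariant under multiplication by $e^{it}$. Subharmonicity and (7) give

$$\mathbb EF(\zeta)\ge\mathbb EF(U_\star g,V_\star g')\ge F_\star-2N\,\mathbb E\ell(g^{-1}).$$

Here $\ell(g^{-1})=\ell(g)-\log|\det g|$ and $\mathbb E\ell(g)\le r/4$. The variable $(2r)^r|\det g|^2$ is a product of Gamma variables with shapes $j=1,\dots,r$, whose expected logarithms are at least $\log j-1$. Hence $\mathbb E\log|\det g|\ge-3r/2$, and

$$F_\star-4n\le\mathbb EF(x)\le F_\star+n,$$

where the upper bound is (6).

Finally, let $x_0$ consist of real orthonormal bases of the column spaces of $U$ and $V$. By (7), $\mathbb EF(x)-n\le\mathbb EF(x_0)\le F_\star$. Since $P_T\preceq KK^T\preceq2P_T$ at $x_0$, the last assertion follows. ∎

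**Lemma 7 (A large minor on a Young diagram).** *Let $A$ have $m$ orthonormal rows, and let $1\le r\le N$. There are complex $N\times r$ matrices $U,V$ with orthonormal columns, and $m$ orthonormal vectors in $\mathbb C^n$, with the following properties. All but at most $(\sqrt m-r)_+^2$ of the vectors lie in the range of $K_{U,V}$. Their images under $A$ form a matrix $H$ with $|\det H|^2\ge2^{-n}$.*

*Proof:* Skew Howe duality [12, Section 4.1] states the following. Under $\mathrm U(N)\times\mathrm U(N)$, the space $\bigwedge^m(\mathbb C^N\otimes\mathbb C^N)$ is an orthogonal sum of irreducible subspaces $E_\lambda$, indexed by the Young diagrams $\lambda$ with $m$ cells in the $N\times N$ square. The space $E_\lambda$ contains the unit vector $e_\lambda=\bigwedge_{(i,j)\in\lambda}e_i\otimes e_j$.

Let $a$ be the wedge product of the rows of $A$, with components $a_\lambda\in E_\lambda$. For independent Haar unitary matrices $Q,Q'$, Schur orthogonality gives

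$$\mathbb E|\langle a,(Q\otimes Q')e_\lambda\rangle|^2=\|a_\lambda\|^2/\dim E_\lambda.$$

The numerators sum to $1$ and the denominators to $\binom nm\le2^n$. Hence the squared inner product is at least $2^{-n}$ for some $\lambda,Q,Q'$.

Take the vectors $q_iq_j'^T$, $(i,j)\in\lambda$, where $q_i,q'_j$ are the columns of $Q,Q'$. The squared inner product equals $|\det H|^2$. Let $U,V$ consist of the first $r$ columns of $Q,Q'$. Every vector with $i\le r$ or $j\le r$ then lies in the range of $K_{U,V}$.

Suppose that $c>0$ cells remain, spread over $u$ rows and $v$ columns. Then $uv\ge c$. Since $\lambda$ is a Young diagram,

$$m\ge c+r(u+v)+r^2\ge(\sqrt c+r)^2.\qquad∎$$

### B. Proof of Lemma 1

Let $\theta=(U,V,z')$ be standard Gaussian in dimension $D=2Nr+d\le5n$, and put

$$f(\theta)=\mathcal B(UV^T)/\sqrt r+\Sigma^{1/2}z'.$$

This quadratic map is surjective, and its derivative $M(\theta)$ has full row rank everywhere. Let $M_I$ denote its $d\times d$ column submatrices, and let $J=\det(MM^T)^{1/2}$. Then $\log J=F(U/\sqrt r,V/\sqrt r)$. By Lemma 6, it suffices to prove

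$$\mathbb E\log J-Cn\le h(f(\theta))\le F_\star+Cn.$$

We use the area formula and Bézout's theorem. The latter says that $j$ equations of degree at most two in $j$ unknowns have at most $2^j$ nondegenerate solutions.

*Lower bound.* Let $q$ be the density of $f(\theta)$, and let $\varphi$ denote standard Gaussian densities. Since $J\le\sum_I|\det M_I|$ and $\varphi(\theta)\le\varphi(\theta_{I^c})$,

$$\mathbb E[q(f(\theta))J(\theta)]\le\sum_I\int\varphi(\theta_{I^c})\int q(f(\theta))\,|\det M_I|\,d\theta_I\,d\theta_{I^c}\le2^{D+d}.$$

Jensen's inequality gives the lower bound.

*Upper bound.* By Sard's theorem, the map $(\theta,\mu)\mapsto\theta-M(\theta)^T\mu$ has a regular value $c$ with $\|c\|\le1$. Its level set $\mathcal M\subset\mathbb R^{D+d}$ is a $d$-dimensional manifold.

Let $\varrho(v)$ be the distance from $c$ to $f^{-1}(v)$. A nearest point, together with its Lagrange multiplier, belongs to $\mathcal M$. So for any $\kappa>0$, the area formula gives

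$$\int e^{-\kappa\varrho(v)^2}dv\le\int_{\mathcal M}e^{-\kappa\|\theta-c\|^2}|df_1\wedge\dots\wedge df_d|\le\sum_I\int_{\mathcal M}e^{-\kappa\|\theta-c\|^2}J(\theta)\,|d\theta_I|.$$

Take $\kappa=2+N/r\le C$. By (6) and $\|\theta-c\|^2\ge\|\theta\|^2/2-1$, the last integrand is at most $e^{F_\star+\kappa}e^{-\|\theta_I\|^2}$.

Almost every value of $\theta_I$ is regular on $\mathcal M$. The points of $\mathcal M$ above such a value are nondegenerate solutions of $D$ equations of degree at most two in $(\theta_{I^c},\mu)$, so there are at most $2^D$ of them. A second use of the area formula gives

$$\int e^{-\kappa\varrho(v)^2}dv\le e^{F_\star+\kappa}\,4^D\pi^{d/2}.$$

Since $\mathbb E\varrho(f(\theta))^2\le\mathbb E\|\theta-c\|^2\le D+1$, Gibbs' inequality yields

$$h(f(\theta))\le\log\int e^{-\kappa\varrho(v)^2}dv+\kappa(D+1)\le F_\star+Cn.\qquad∎$$

### C. Proof of Lemma 2

Take $m$ orthonormal vectors, all but $c$ of which lie in a subspace $W$. Let $H=[H_1,H_2]$ hold their images under $A$, with the $c$ exceptions in $H_2$. Then $AP_WA^T\succeq H_1H_1^*$ and $I\succeq H_2H_2^*$. Hence, over $\mathbb R$ or $\mathbb C$,

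$$\det(AP_WA^T+\epsilon^2I)\ge\epsilon^{2c}|\det H|^2. \tag{8}$$

1) Take $\mathcal B=A$ and $\Sigma=\epsilon^2I$. Lemma 7 and (8) give $F_\star\ge-(\sqrt m-r)_+^2\log(1/\epsilon)-n$. Lemma 6 gives $R_\epsilon(T)\le-F_\star+Cn$.

2) For each set $\Gamma$ of $m$ cells, let $w_\Gamma$ be the squared minor of $A$ on $\Gamma$. These weights sum to one. By the Cauchy–Binet formula and Jensen's inequality,

$$\log\det(AP_{\mathbb R^\Omega}A^T+\epsilon^2I)\ge\log\sum_\Gamma w_\Gamma\,\epsilon^{2|\Gamma\setminus\Omega|}\ge2\log\epsilon\sum_\Gamma w_\Gamma|\Gamma\setminus\Omega|.$$

The last sum has expectation $(1-\rho)m$.

3) Given $W$, apply (8) with $c=(m-\dim W)_+$. The matrix $H$ has the law of $(\Xi\Xi^T)^{-1/2}\Xi_1$, where $\Xi$ is an $m\times n$ standard Gaussian matrix and $\Xi_1$ is a square block of it.

We have $\mathbb E\log\det(\Xi\Xi^T)\le m\log n$ and $\mathbb E\log(\det\Xi_1)^2=\sum_{j\le m}\mathbb E\log\chi_j^2\ge m\log m-Cm$. Since $m\log(n/m)\le n$, it follows that $\mathbb E\log|\det H|^2\ge-Cn$. ∎

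### D. Proof of Theorem 3, Part 1

Condition on $A$ and replace its rows by an orthonormal basis of their span, which does not increase $m$. By Lemma 7, at some complex $(U,V)$,

$$\operatorname{rank}(AK_{U,V})\ge m-(\sqrt m-r)_+^2>m-k.$$

A nonzero polynomial minor is nonzero at almost every real point. So the rank exceeds $m-k$ for almost every real $(U,V)$.

In the ROIL case we may take $A$ partial Haar. The rank is then $\min(m,r(2N-r))$ almost surely, which again exceeds $m-k$.

Regard $y$ as a function of $(U,V,S_\Omega)$. Outside a proper algebraic subset, its derivative has constant rank $q\le m$. The derivative of $(y,S_\Omega)$ has rank $\operatorname{rank}(AK_{U,V})+k>m$.

Near each such point there are therefore local coordinates in which $y$ depends only on the first $q$ coordinates and some entry $S_{ij}$ is the next coordinate. The event $\hat S_{ij}(y)=S_{ij}$ is a graph in these coordinates, and so has measure zero. Countably many such neighborhoods cover almost every point. ∎

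## Appendix B: Proofs Related to the Sufficient Conditions

### A. Proof of Lemma 3

We count dimensions over $\mathbb C$. Let $B_1,B_2\in\mathbb C^{s\times N}$ have columns $b_i,c_j$. A linear dependence is a nonzero matrix $Z$ supported on $\Omega$ with $B_1ZB_2^T=0$.

Where a given $l\times l$ minor is nonzero, a matrix of rank $l$ is determined by the corresponding $l$ rows and $l$ columns. The rank-$l$ matrices supported on $\Omega$ therefore form a set of dimension

$$d_l\le\min(s^2,\ ls/2).$$

Fix such a $Z$. The condition $\operatorname{rank}(ZB_2^T)=t$, with $t\le\min(l,s)$, has codimension $(l-t)(s-t)$. The equation $B_1ZB_2^T=0$ then imposes $st$ further conditions, for a total of $ls-t(l-t)$.

If $l\le2s$, this total is at least $ls-l^2/4\ge ls/2$. If $l>2s$, it is at least $s^2$. In both cases it is at least $d_l$.

The triples $(Z,B_1,B_2)$ thus form a set of dimension at most $2sN$. Since $Z$ can be rescaled, its projection onto the pairs $(B_1,B_2)$ has dimension less than $2sN$. Almost every real pair therefore admits no dependence. ∎

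### B. Proof of Lemma 4

Take generic $b_i,c_j\in\mathbb R^s$ and identify each cell with its matrix $b_ic_j^T$. The dependent sets are invariant under permutations of rows and of columns.

*Step 1: Few cells take part in a dependence.* Let $\Omega_x$ be an i.i.d. set of density $x$. Let $u(x)$ be the probability that $(1,1)$ lies in the span of $\Omega_x\setminus\{(1,1)\}$. By symmetry, $\frac d{dx}\mathbb E\dim\operatorname{span}\Omega_x=n(1-u(x))$. All cells together span dimension $s^2$, so

$$\int_0^1(1-u(x))\,dx=s^2/n\to\kappa^2. \tag{9}$$

For an increasing event, $u'$ is the sum of the probabilities that each coordinate is pivotal. If $I_{\max}$ is the largest of these probabilities, Talagrand's inequality [21] gives

$$u'\ge c_0\,u(1-u)\log(1/I_{\max})$$

with a universal $c_0>0$.

Our event is invariant under permutations that fix the first row and the first column. Every orbit of the other cells has at least $N-1$ elements, so $I_{\max}\le u'/(N-1)$. Thus either $u'\ge\sqrt{N-1}$ or $I_{\max}\le(N-1)^{-1/2}$. In both cases $u'\ge c_1u(1-u)\log(N-1)$, with a universal $c_1>0$.

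If $u(\rho)$ stayed away from zero along a subsequence, then $u(x)\to1$ along it for every $x>\rho$. This contradicts (9), so $u(\rho)\to0$.

Let $\Omega_0$ consist of the cells of $\Omega$ that lie in the span of the others. Then $\mathbb E|\Omega_0|=\rho n\,u(\rho)=o(n)$, and every dependence is supported on $\Omega_0$.

*Step 2: No dependence remains.* With probability tending to one, $|\Omega_0|=o(n)$ and each row and column has at most $(\rho+o(1))N$ cells of $\Omega$. Call a row or column heavy if it has more than $s/8$ cells of $\Omega_0$, and light otherwise. There are $t=o(N)$ heavy rows and columns in all.

Put $s'=s-t$ and choose new vectors in $\mathbb R^{s'}\oplus\mathbb R^t$. Light rows and columns receive generic vectors in $\mathbb R^{s'}$. Heavy ones receive distinct basis vectors of $\mathbb R^t$. The cells of $\Omega_0$ then fall into mutually orthogonal groups:

- Cells with a light row and a light column are independent by Lemma 3, since $s/8\le s'/4$ and $|\Omega_0|\le s'^2$.
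- Cells of one heavy row in light columns are independent, since $\rho<\kappa$ implies that there are at most $s'$ of them. The same holds with rows and columns exchanged.
- Cells with a heavy row and a heavy column are distinct basis matrices.

So $\Omega_0$ is $s$-independent, and hence so is $\Omega$. ∎

### C. Proof of Lemma 5

Put $U_1=B_1U/\sqrt r$ and $V_1=B_2V$. When $B_1,B_2$ have full row rank, $(U_1,V_1,S_\Omega)$ has a density. We complexify all spaces.

Let $T_1$ be the range of $K_{U_1,V_1}$ in $\mathbb C^{p\times p}$. The quotient by $T_1$ is

$$(\mathbb C^p/\operatorname{span}U_1)\otimes(\mathbb C^p/\operatorname{span}V_1)\cong\mathbb C^{(s+1)\times(s+1)}.$$

Let $\bar b_i,\bar c_j$ be the images of the columns of $B_1,B_2$ in the two factors. Let $\bar E$ be the span of the matrices $\bar b_i\bar c_j^T$, $(i,j)\in\Omega$. For almost every $(B_1,B_2,U_1,V_1)$, the following hold.

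**(a)** The leading $s\times s$ blocks of these matrices are linearly independent. This is $s$-independence.

**(b)** If $(i,j)\notin\Omega$, then $\bar b_i\bar c_j^T\notin\bar E$. It suffices to give one configuration in which $\Omega\cup\{(i,j)\}$ is independent. Take one satisfying (a), with last coordinate $1$ in $\bar b_i$ and $\bar c_j$ and $0$ in all other vectors.

**(c)** If $\bar u\otimes\mathbb C^{s+1}\subset\bar E$, then $\bar u=0$. Indeed, $\bar ue_{s+1}^T$ has a zero leading block, so it vanishes by (a).

Fix $B_1,B_2$ for which these facts hold for almost every $(U_1,V_1)$. For a set of cells $\Gamma$, define

$$f_\Gamma(U',V',S')=U'V'^T+B_1S'B_2^T,\qquad S'\in\mathbb C^\Gamma.$$

The closure $\mathcal Y_\Gamma$ of its image is an irreducible variety of dimension at most $r(2p-r)+|\Gamma|$. By (a), equality holds for $\Gamma=\Omega$.

Almost surely, $Y$ is a smooth point of $\mathcal Y_\Omega$, and it lies in $\mathcal Y_\Gamma$ only if $\mathcal Y_\Gamma\supset\mathcal Y_\Omega$. This is because the excluded points form finitely many proper subvarieties of $\mathcal Y_\Omega$, whose real preimages under $f_\Omega$ are null. The tangent space at $Y$ is then the range of the derivative of $f_\Omega$, and its image in the quotient is $\bar E$.

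Suppose that $Y=f_\Gamma(U',V',S')$ with $|\Gamma|\le|\Omega|$. Comparing dimensions gives $\mathcal Y_\Gamma=\mathcal Y_\Omega$. So the derivative of $f_\Gamma$ at this point takes values in the same tangent space.

Varying $S'$ and using (b) shows that $\Gamma\subset\Omega$. Varying $V'$ and using (c) shows that $\operatorname{span}U'\subset\operatorname{span}U_1$. Hence

$$B_1(S-S')B_2^T=U'V'^T-U_1V_1^T\in T_1,$$

and (a) gives $S'=S$. ∎

## References

[1] Z. He, J. Ma, and X. Yuan, "Improved turbo message passing for compressive robust principal component analysis: Algorithm design and asymptotic analysis," arXiv:2412.03106, 2024.

[2] J. Wright, A. Ganesh, K. Min, and Y. Ma, "Compressive principal component pursuit," *Inf. Inference*, 2013.

[3] A. Waters, A. Sankaranarayanan, and R. Baraniuk, "SpaRCS: Recovering low-rank and sparse matrices from compressive measurements," *NIPS*, 2011.

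[4] J. Tanner and S. Vary, "Compressed sensing of low-rank plus sparse matrices," arXiv:2007.09457.

[5] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[6] E. Riegler, D. Stotz, and H. Bölcskei, "Information-theoretic limits of matrix completion," *ISIT*, 2015.

[7] E. Candès and Y. Plan, "Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements," arXiv:1001.0339.

[8] P. Kacham and D. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," arXiv:2311.17281.

[9] Y. Xu, A. Maillard, L. Zdeborová, and F. Krzakala, "Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications," arXiv:2503.14121.

[10] Z. He, Q. Chen, J. Ma, H. Zhang, and X. Yuan, "Extensive-rank matrix denoising under i.i.d. non-Gaussian noise," arXiv:2611.29179.

[11] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, 1983.

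[12] R. Howe, "Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond," in *The Schur Lectures*, 1995.

[13] G. Kalai, E. Nevo, and I. Novik, "Bipartite rigidity," *Trans. Amer. Math. Soc.*, 2016.

[14] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inf. Theory*, 2013.

[15] G. Dasarathy, P. Shah, B. Bhaskar, and R. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, 2015.

[16] M. Mardani, G. Mateos, and G. Giannakis, "Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies," *IEEE Trans. Inf. Theory*, 2013.

[17] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, 2005.

[18] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, 2012.

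[19] M. Krivelevich, A. Lew, and P. Michaeli, "Minimum degree conditions for graph rigidity," preprint, 2024.

[20] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, 2017.

[21] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, 1994.

[22] X. Li and J. Haupt, "Identifying outliers in large matrices via randomized adaptive compressive sampling," *IEEE Trans. Signal Process.*, 2015.
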